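\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bra}{\langle}
\newcommand{\ket}{\rangle}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\GOE}{\mathrm{GOE}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cD}{\mathcal{D}}

\begin{document}

\title{A delay suppresses learning for exponentially long times in the XY spin-glass with slow exchange interactions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the mean-field XY spin-glass whose couplings are driven slowly by noise, by zero-mean Gaussian biases and by the thermal correlations of the spins. We ask what happens when these correlations are slightly out of date, as they are in the algorithm used to simulate the model. We prove that, at all positive temperatures and for any fixed delay, a system started from untrained couplings learns nothing for a time exponential in its size. Its free energy stays that of the ordinary XY spin-glass. Without delay, learning starts at once if the spins are below their critical temperature $T_c$ and the couplings are at least as cold as the spins. When the correlations are refreshed at fixed intervals, there is for each $T<T_c$ a transition between hot couplings, which never learn, and cold couplings, which do. The proofs rest on a strong form of disorder chaos: at every positive temperature, the Gibbs measure has sub-Gaussian overlap with every direction that can be chosen from a noisy copy of the couplings.
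\end{abstract}

\section{Introduction}

Spin systems whose couplings respond slowly to the spins serve as models of learning in recurrent neural networks and of magnets with mobile impurities \cite{CPS,PS,DFM}. Their equilibrium is described by a replica theory in which the number of replicas is the ratio $n=T/\tilde T$ of the spin temperature to the coupling temperature. Jongen, Anem\"uller, Boll\'e, Coolen and P\'erez-Vicente \cite{J}, following the letter \cite{JBC}, applied this theory to XY spins with quenched biases in the coupling dynamics. They found one spin-glass phase in which the frozen spin directions keep moving and a second in which they are pinned. Rigorous results on the equilibrium of related Ising models with $n<1$ are given in \cite{CM,CCMT}.

The theory assumes that the couplings feel the spin correlations belonging to their \emph{present} values. A measured correlation, however, belongs to the past. In the `dual iteration' of \cite[section 5]{J}, for instance, the correlations are measured once and then used for several hundred time steps. For a finite system a short lag is a small perturbation. For a large system this is not clear. The Hebbian term reinforces the state that produced it, but a spin glass is chaotic \cite{BM}, and the noise may have replaced that state before the reinforcement arrives. To our knowledge this competition has not been studied.

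In this paper we show that the lag is a singular perturbation. Throughout, the spins are in exact thermal equilibrium, the biases are Gaussian with zero mean, and the couplings start untrained, that is, in the stationary state of the dynamics without feedback. With any fixed delay, at any positive temperatures, the learned part of the couplings remains arbitrarily small for a time exponential in the number $N$ of spins. Without delay it grows linearly in time from the start, for instance whenever $T<T_c$ and $n\ge1$. In that region the limits of large size and small delay therefore do not commute. The dual iteration has a regime of its own. For each $T<T_c$ it never learns if $n$ is small, and it learns if $n$ is large. For each $n$ it fails to learn, for exponentially long times, in a window of temperatures just below $T_c$.

These results need more than the known forms of disorder chaos. For Ising spins in zero field, Chatterjee \cite{Ch} proved that samples from two systems with imperfectly correlated couplings are nearly orthogonal; see also \cite{El}. Chen \cite[Theorem 9]{WKC} proved that an overlap larger than any fixed $u$ is exponentially unlikely, with an unspecified rate. Such a bound cannot close a feedback loop, since the feedback rewards an overlap $u$ with an energy of order $Nu^2$, however small $u$ is. We prove that the cost is also at least of order $Nu^2$, with an explicit constant. The bound holds for XY spins, at every positive temperature, and for \emph{every} direction computed from the noisy couplings, whether or not it is a Gibbs sample. We do not know of an earlier bound of this kind in the spin-glass phase, even for Ising spins.

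The proof uses the Parisi formula for vector spins \cite{Pa,HBC}, but needs no knowledge of its minimizer. Three of its devices are borrowed. Many copies with equal overlaps are used in \cite{Su,CPSu}, Guerra's interpolation \cite{Gu} is applied to many correlated copies in \cite{HS}, and Ramsey's theorem is used to equalize overlaps in \cite{GK}.

Section 2 defines the model. Section 3 contains the static estimates. Section 4 compares delayed and instantaneous feedback, section 5 treats the simulation algorithm, and section 6 discusses what remains open. The static estimates are proved in the appendix.

\section{The model}

A configuration $S$ is an $N\times2$ matrix whose rows $S_i$ are unit vectors, and $dS$ is the uniform probability measure. For matrices we write $A\cdot A'=\tr A^TA'$, $|A|$ for the Frobenius norm and $\|A\|$ for the operator norm. Given symmetric couplings $J$ and $\beta=1/T$, let $\bra\cdot\ket_J$ be the Gibbs average with weight $\exp(\frac\beta2J\cdot SS^T)$, and put
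\[
F(J)=\frac1N\log\int e^{\frac\beta2J\cdot SS^T}dS,\qquad C(J)=\frac1N\bra SS^T\ket_J .
\]
The diagonal of $J$ does not affect the Gibbs measure and is kept for convenience. The matrix $C(J)$ is positive semidefinite with unit trace. In terms of the $2\times2$ overlap $R(S,S')=S^TS'/N$, which satisfies $|R|\le1$, we have
\[
C(J)\cdot C(J')=\bra|R(S,S')|^2\ket ,
\]
where $S$ and $S'$ are independent samples at couplings $J$ and $J'$.

We denote by $\GOE(v)$ the law of a symmetric matrix with independent centred Gaussian entries, of variance $v/N$ above the diagonal and $2v/N$ on it. The couplings obey
\begin{equation}\label{eq:dyn}
\frac{d}{dt}J_{ij}=C_{ij}(J(t_*))+\mu(B_{ij}-J_{ij})+\frac{\eta_{ij}(t)}{\sqrt N}.
\end{equation}
The bias $B$ is $\GOE(\tilde B)$ with $\tilde B\ge0$. The $\eta_{ij}$, $i\le j$, are independent white noises of strength $2\tilde T$, doubled on the diagonal. We compare three choices of $t_*$:
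\begin{itemize}
\item \emph{instantaneous feedback}, $t_*=t$, which is the model of \cite{J} with $B_0=0$;
\item \emph{delayed feedback}, $t_*=t-\tau$;
\item the \emph{dual iteration}, $t_*=\tau\lfloor t/\tau\rfloor$, which is the algorithm of \cite{J} with exact thermal averages and exact integration between measurements.
\end{itemize}
The parameters $T,\tilde T,\mu,\tau$ are positive and independent of $N$. We set
\[
n=\frac T{\tilde T},\quad \tilde J=\frac{\tilde T}\mu,\quad \Delta=\tilde B+\tilde J,\quad b=\beta^2\Delta,\quad T_c=\frac{\sqrt\Delta}2,\quad r_0=\frac12\Big(1-\frac T{T_c}\Big)_+^2 .
\]
Thus $T<T_c$ means $b>4$, and $\beta/\mu=n\beta^2\tilde J$.

Let $X(t)$, $t\in\mathbb R$, be the stationary solution of $\dot X=-\mu X+\eta/\sqrt N$. Then $X(t)$ is $\GOE(\tilde J)$, and $W(t)=B+X(t)$ is $\GOE(\Delta)$. We switch the feedback on at time zero, so that
\begin{equation}\label{eq:M}
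J(t)=W(t)+M(t),\qquad M(t)=\int_0^te^{-\mu(t-s)}C(J(s_*))\,ds ,
\end{equation}
with $M(t)=0$ for $t\le0$. This is what we mean by an untrained start. The \emph{learned part} $M$ is positive semidefinite, with $\tr M\le1/\mu$ and $|\dot M|\le2$. We abbreviate $C(J(t))$ to $C(t)$.

Our order parameter for learning is the Hebbian energy $\cE=M\cdot C(J)$. Since $M$ is positive semidefinite and $F$ is convex,
\begin{equation}\label{eq:FE}
0\le F(J)-F(W)\le\tfrac\beta2\,\cE\le\tfrac\beta2|M| .
\end{equation}
If $\cE$ vanishes, the free energy is therefore that of the ordinary XY spin-glass. The limit $f=\lim_N\E F(W)$ exists \cite{Pa,HBC}. The quantities $|C(t)|^2$ and $C(t)\cdot C(t')$ measure freezing on the fast and on the slow time-scale. They are rotation-invariant counterparts of $q_1^2/2$ and, for distant times, of $q_0^2/2$ in \cite{J}.

Let $\cF_t$ be the $\sigma$-field generated by $B$ and by $X$ up to time $t$. For any lag $\tau>0$,
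\begin{equation}\label{eq:split}
W(t)=\big[B+e^{-\mu\tau}X(t-\tau)\big]+W'',\qquad \rho_\tau=\frac{\tilde B+\tilde Je^{-2\mu\tau}}{\Delta}\in(0,1).
\end{equation}
The bracket is $\GOE(\rho_\tau\Delta)$ and $\cF_{t-\tau}$-measurable. The fresh part $W''$ is $\GOE((1-\rho_\tau)\Delta)$ and independent of $\cF_{t-\tau}$.

An event holds \emph{with overwhelming probability} (w.o.p.) if its probability is at least $1-e^{-\gamma N}$ for $N\ge N_0$. Here $\gamma>0$ and $N_0$ may depend on the fixed numerical parameters, but not on the time or on the choice of any matrix.

\section{Statics}

For $0<\rho<1$ define
\begin{equation}\label{eq:const}
\begin{gathered}
\zeta=1-\sqrt\rho,\qquad Q_*=\frac{\zeta^2}{200(1+b)^2},\qquad \theta=\min\Big\{1,\frac{\log(1/\rho)}{\log(8+8b)}\Big\},\\
c(b,\rho)=\frac\theta{22}\Big(\frac{Q_*}2\Big)^{2/\theta},\qquad \Lambda(Q)=\min\Big\{\frac{\zeta^2Q}8,\ c(b,\rho)\Big\}.
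\end{gathered}
\end{equation}
The constant $c$ is positive and continuous in $(b,\rho)$, and $\Lambda(Q)\ge cQ$ for $0\le Q\le1$.

\begin{theorem}\label{th:chaos}
Let $\cG$ be a $\sigma$-field and $W=W'+W''$. Assume that $W'$ is $\GOE(\rho\Delta)$ and $\cG$-measurable, and that $W''$ is $\GOE((1-\rho)\Delta)$ and independent of $\cG$. Fix $\epsilon,a>0$.

(i) If $u\in[0,1]$ and $V$ is a $\cG$-measurable $N\times2$ matrix with $|V|^2=N$, then w.o.p.
\[
\bra\one\{S\cdot V\ge uN\}\ket_W\le e^{-N\Lambda(u^2)+\epsilon N}.
\]

(ii) If $A$ is a $\cG$-measurable positive semidefinite matrix with $\|A\|\le c(b,\rho)$ and $\tr A\le a$, then w.o.p.
\[
\bra e^{A\cdot SS^T}\ket_W\le e^{\epsilon N}.
\]
\end{theorem}

The proof occupies sections A.1--A.4. Part (ii) says that a change of the couplings with small norm and bounded trace cannot raise the free energy if it is chosen before the fresh noise is known. We use it in the following form, where $c_\tau=c(b,\rho_\tau)$.

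\begin{proposition}\label{pr:feed}
Fix $\tau,\tau',\epsilon>0$. Let $M$ be $\cF_{t-\tau}$-measurable and let $Y$ be $\cF_{t-\tau'}$-measurable. Assume that both are positive semidefinite, with $\tr M\le1/\mu$ and $\tr Y\le1$. Then w.o.p.
\[
\beta\|M\|\le c_\tau\quad\Longrightarrow\quad Y\cdot C(W(t)+M)\le\epsilon .
\]
\end{proposition}

\begin{proof}
Write $W=W(t)$. Since $M\cdot SS^T\ge0$, the Cauchy--Schwarz inequality gives, for a function $\phi\ge0$ of $m$ independent samples,
\begin{equation}\label{eq:CS}
\bra\phi\ket_{W+M}\le\bra\phi^2\ket_W^{1/2}\,\bra e^{\beta M\cdot SS^T}\ket_W^{m/2}.
\end{equation}
We apply Theorem \ref{th:chaos}(ii) twice, using \eqref{eq:split} and with $c_{\tau'}\epsilon/2$ in place of $\epsilon$. The first time we take $A=\beta M\one\{\beta\|M\|\le c_\tau\}$ and $\cG=\cF_{t-\tau}$. The second time we take $A=c_{\tau'}Y$ and $\cG=\cF_{t-\tau'}$. If $\beta\|M\|\le c_\tau$, Jensen's inequality and \eqref{eq:CS} then give
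\[
\tfrac12c_{\tau'}N\,Y\cdot C(W+M)\le\log\bra e^{\frac12c_{\tau'}Y\cdot SS^T}\ket_{W+M}\le\tfrac12c_{\tau'}\epsilon N .\qedhere
\]
\end{proof}

The threshold for $M$ involves only $\tau$, while $\tau'$ may be arbitrarily small. This will be essential in section 4.

The second static estimate bounds the energy of any state in which little has been learned. Put $\bar r=\bra|R(S,S)|^2\ket_J$. Then $\bar r\ge1/2$, and $\bar r\ge|C(J)|^2$ by Jensen's inequality.

\begin{lemma}\label{le:energy}
Let $W=X+X'$, where $X$ and $X'$ are independent, $\GOE(v)$ and $\GOE(\Delta-v)$, with $0<v\le\Delta$. Let $M$ be any random positive semidefinite matrix with $\tr M\le1/\mu$, and let $J=W+M$. For each fixed $s\in(0,1]$,
\begin{equation}\label{eq:energy}
\E\,X\cdot C(J)\le\beta v\,(\E\bar r-r_0+2s)+\frac{\E\cE}s+o(1),
\end{equation}
where $o(1)\to0$ as $N\to\infty$, uniformly in $M$.
\end{lemma}

This is proved in section A.5. Suppose that $M$ is $\cF_{t-\tau}$-measurable, and take for $X$ the fresh part $W''$ in \eqref{eq:split}, so that $v=(1-\rho_\tau)\Delta$. Gaussian integration by parts shows that the left side of \eqref{eq:energy} equals $\beta v\,\E(\bar r-|C|^2)$. Hence
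\begin{equation}\label{eq:frozen}
\E|C(W(t)+M)|^2\ge r_0-2s-\frac{\E\cE}{\beta vs}-o(1).
\end{equation}
Below $T_c$ the spins are thus frozen even when nothing is learned.

\section{Stability of the untrained state}

We first consider delayed feedback. No condition is imposed on the temperatures, on the strength of the feedback or on the length of the delay.

\begin{theorem}\label{th:delay}
Consider \eqref{eq:M} with delayed feedback. For every $\epsilon>0$ there is $\gamma>0$ such that, for all large $N$,
\begin{equation}\label{eq:main}
\mathbb P\Big(\sup_{t\le e^{\gamma N}}|M(t)|>\epsilon\Big)\le e^{-\gamma N}.
\end{equation}
Moreover, for $0\le t\le e^{\gamma N}$ and $0\le t'\le t-\epsilon$,
\begin{equation}\label{eq:orders}
\E|C(t)|^2\ge r_0-\epsilon,\qquad \E\,C(t)\cdot C(t')\le\epsilon .
\end{equation}
\end{theorem}

\begin{proof}
For \eqref{eq:main} we may assume $\beta\epsilon\le c_\tau$. Put $\delta=\mu\epsilon^2/8$. Call a time $s\ge0$ \emph{bad} if
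\[
|M(s-\tau)|\le\epsilon\qquad\text{and}\qquad M(s-\delta)\cdot C(s-\tau)>\delta .
\]
By \eqref{eq:M}, $M(t)$ is $\cF_{t-\tau}$-measurable for every $t$. In particular $M(s-\delta)$ is $\cF_{s-\tau-\delta}$-measurable. We can therefore apply Proposition \ref{pr:feed} at time $s-\tau$, with $\tau'=\delta$ and $Y=\mu M(s-\delta)$. It shows that each $s$ is bad with probability at most $e^{-3\gamma N}$, for some $\gamma>0$. By Fubini's theorem and Markov's inequality, with probability at least $1-e^{-\gamma N}$ the bad times in $[0,e^{\gamma N}]$ have total length at most $e^{-\gamma N}$.

On this event, suppose that $|M|$ first reaches $\epsilon$ at a time $t\le e^{\gamma N}$. We have
\[
\frac d{ds}|M(s)|^2=-2\mu|M(s)|^2+2M(s)\cdot C(s-\tau).
\]
If $s\le t$ is not bad, the last term is at most $6\delta$, because $|M(s)-M(s-\delta)|\le2\delta$. If $s$ is bad, it is at most $2/\mu$. Integration gives
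\[
|M(t)|^2\le\frac{3\delta}\mu+\frac2\mu e^{-\gamma N}<\epsilon^2
\]
for large $N$. This contradiction proves \eqref{eq:main}.

Now use \eqref{eq:main} with a smaller $\epsilon$, and decrease $\gamma$ accordingly. The first part of \eqref{eq:orders} follows from \eqref{eq:frozen} and $\cE\le|M|$. The second follows from Proposition \ref{pr:feed} with $\tau'=\epsilon$ and $Y=C(t')$.
\end{proof}

For $T<T_c$ the feedback term in \eqref{eq:dyn} thus has a norm of order one, but it points in ever new directions and averages out. Frozen directions are forgotten after any positive time, so the pinned phase of \cite{J} is not reached on this time-scale, whatever the value of $\tilde B$.

Instantaneous feedback behaves differently.

\begin{theorem}\label{th:inst}
Consider \eqref{eq:M} with instantaneous feedback, and let $0<t\le1$. Then
\[
\liminf_{N\to\infty}\frac{\E\,\cE(t)}t\ \ge\
\begin{cases}
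r_0/n-2(1+\mu)\sqrt t&\text{if }n\ge1,\\[2pt]
1/2-2\tilde T/\sqrt{\tilde J}-\mu t&\text{if }n\le1 .
\end{cases}
\]
The right side is positive for small $t$ if $n\ge1$ and $T<T_c$, or if $n\le1$ and $\tilde T<\sqrt{\tilde J}/4$.
\end{theorem}

\begin{proof}
We have $\partial^2F/\partial J_{ij}^2=\beta^2\,\mathrm{Var}(S_i\cdot S_j)/N$ for $i<j$, and these Gibbs variances sum to $N^2(\bar r-|C|^2)/2$. It\^o's formula gives
\begin{equation}\label{eq:ito}
\frac d{dt}\E F(J)=\frac\beta2\,\E\Big[|C|^2+\frac1n(\bar r-|C|^2)-\mu\cE-\mu X\cdot C\Big].
\end{equation}
Up to time $t$ we have $\cE\le\tr M\le t$.

If $n\ge1$, the first two terms in the bracket add up to at least $\bar r/n$. Apply Lemma \ref{le:energy} with $v=\tilde J$ and $s=\sqrt t$, and note that $\mu\beta\tilde J=1/n$. The expectation in \eqref{eq:ito} is then at least $r_0/n-2(1+\mu)\sqrt t-o(1)$ throughout $[0,t]$.

If $n\le1$, the first two terms add up to at least $\bar r\ge1/2$. Also $\E X\cdot C\le\E\|X\|=2\sqrt{\tilde J}+o(1)$, and $\mu\sqrt{\tilde J}=\tilde T/\sqrt{\tilde J}$.

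In both cases we integrate \eqref{eq:ito} and use $\frac\beta2\E\cE(t)\ge\E F(J(t))-\E F(J(0))$. This follows from \eqref{eq:FE} and the stationarity of $W$.
\end{proof}

For fixed $N$ the map $C$ is Lipschitz, so the delayed solution converges to the instantaneous one as $\tau\to0$. In the two regions of Theorem \ref{th:inst} we obtain, for small $t>0$,
\[
\lim_{\tau\to0}\lim_{N\to\infty}\E\,\cE(t)=0<\liminf_{N\to\infty}\lim_{\tau\to0}\E\,\cE(t).
\]

\section{The simulation algorithm}

In the dual iteration the same correlations are applied during a whole interval, so $M$ does not average out. Labelling the times $k\tau$ by $k\ge0$, we have
\begin{equation}\label{eq:dual}
M_{k+1}=e^{-\mu\tau}M_k+(1-e^{-\mu\tau})\,C_k/\mu ,
\end{equation}
and $M_k$ is $\cF_{(k-1)\tau}$-measurable. We fix $\tilde B$, $\tilde J$ and the dimensionless step $\mu\tau$, and hence $\rho_\tau$. The remaining parameters are $T$ and $n$.

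\begin{theorem}\label{th:dual}
Consider \eqref{eq:M} with the dual iteration.

(i) If $n\le c_\tau T^2/\tilde J$, then $\sup_k\E\cE_k\to0$ and $\sup_{k\ne k'}\E\,C_k\cdot C_{k'}\to0$ as $N\to\infty$.

(ii) If $T<T_c$ and $n>2T/(r_0\sqrt{\tilde J})$, then $\liminf_N\inf_k\E(\cE_k+\cE_{k+1})>0$.

(iii) For every $n>0$ there is $T_1<T_c$ with the following property. If $T_1<T<T_c$ and $\epsilon>0$, there is $\gamma>0$ such that, w.o.p., $\cE_k\le\epsilon$ and $C_k\cdot C_{k'}\le\epsilon$ for all $k'<k\le e^{\gamma N}$.
\end{theorem}

For (iii) we need to know that the overlap of the ordinary XY spin-glass is small near $T_c$, with exponential bounds. This is proved in section A.6.

\begin{lemma}\label{le:crit}
For each $u\in(0,1)$ there is $b_1\in(4,5)$ such that, if $4\le b<b_1$, then for some $\kappa>0$ we have $\bra\one\{|R(S,S')|\ge u\}\ket_W\le e^{-\kappa N}$ w.o.p.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{th:dual}]
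(i) Here $\beta\|M_k\|\le\beta/\mu=n\beta^2\tilde J\le c_\tau$ always holds. Apply Proposition \ref{pr:feed} with $\tau'=\tau$, taking $Y=\mu M_k$, and then $Y=C_{k'}$ for $k'<k$.

(ii) By \eqref{eq:dual}, the conditional mean of $J_{k+1}-J_k$ given $\cF_{k\tau}$ is $(1-e^{-\mu\tau})(C_k/\mu-M_k-X_k)$. From \eqref{eq:FE} and the convexity of $F$,
\[
\E\cE_{k+1}\ge\frac2\beta\,\E[F(J_{k+1})-F(J_k)]\ge(1-e^{-\mu\tau})\,\E\Big[\frac{|C_k|^2}\mu-\cE_k-\|X_k\|\Big].
\]
The hypothesis reads $r_0/\mu>2\sqrt{\tilde J}$. Choose $s>0$ with $(r_0-2s)/\mu>2\sqrt{\tilde J}$ and insert \eqref{eq:frozen}. This gives $\E\cE_{k+1}+a_1\E\cE_k\ge a_2-o(1)$, with positive constants $a_1,a_2$ that do not depend on $k$.

(iii) Choose $u\in(0,1)$ with $10nu\le\min_{4\le b\le5}c(b,\rho_\tau)$, and let $T_1$ correspond to the $b_1$ of Lemma \ref{le:crit}. If $|C_j|\le2u$ for all $j<k$, then
\[
\beta\|M_k\|\le2u\beta/\mu\le2unb\le c_\tau .
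\]
Theorem \ref{th:chaos}(ii) shows that, w.o.p., this inequality implies $\bra e^{\beta M_k\cdot SS^T}\ket_{W_k}\le e^{\kappa N/4}$. By \eqref{eq:CS} with $m=2$ and Lemma \ref{le:crit}, we then have $|C_k|^2\le u^2+e^{-\kappa N/4}\le4u^2$. Induction and a union bound give $\beta\|M_k\|\le c_\tau$ for all $k\le e^{\gamma N}$, w.o.p., if $\gamma$ is small. We conclude as in (i), with a union bound over pairs $k'<k$ and a smaller $\gamma$.
\end{proof}

Part (i) uses only that $M_k$ is positive semidefinite, has trace at most $1/\mu$ and is independent of the fresh noise. It therefore also describes the stationary state of the algorithm. For $n\ge1$, part (iii) and Theorem \ref{th:inst} apply at the same temperatures. At those temperatures the algorithm and the model it approximates disagree as $N\to\infty$, however small the fixed step is.

\section{Concluding Discussion}

We have shown that learning in the XY spin-glass with slow couplings depends on the feedback being up to date. During any positive lag the couplings receive fresh noise. After this, an overlap $u$ with any direction known beforehand costs a free energy of order at least $Nu^2$, and a weak Hebbian term cannot pay this price. With a delay the learned part stays weak because it is spread over many nearly orthogonal states. In the dual iteration it stays weak when the couplings are hot or the frozen moments are small.

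Several questions remain open. Theorem \ref{th:delay} concerns untrained initial couplings and exponentially long times. It does not identify the stationary state, and it does not exclude long-lived trained states. Averaging windows that extend right up to the present are not covered. We have not located the threshold between parts (i) and (ii) of Theorem \ref{th:dual}, nor shown that it is unique. The constant $c(b,\rho)$ is very small, so our bounds say nothing quantitative about the data for $N=200$ in \cite{J}. Finally, we have assumed, as the replica theory does, that the spins equilibrate completely. Spins that lag behind in a metastable state might protect the feedback from chaos.

\appendix
\section{Proofs of the static estimates}

Write $H(S)=\frac\beta2W\cdot SS^T$. This Gaussian process has covariance $\frac{bN}2|R(S,S')|^2$. We use Gaussian concentration in its standard form: for a fixed number of copies and a fixed set of configurations of positive measure, the logarithm of the restricted partition function lies w.o.p.\ within $\epsilon N$ of its mean. Let $\cD$ be the set of positive semidefinite $2\times2$ matrices of unit trace, so that $R(S,S)\in\cD$.

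\subsection{The Parisi functional}

Fix $D\in\cD$ and define a measure on the unit circle by $dP_D(\sigma)=\exp(\frac b2\sigma^TD\sigma-\frac b4|D|^2)\,d\sigma$. With $R=R(S,S)$,
\begin{equation}\label{eq:pen}
e^{-\frac{bN}4|R|^2}\,dP_D^{\otimes N}(S)=e^{-\frac{bN}4|R-D|^2}\,dS .
\end{equation}
A \emph{path} consists of levels $0=x_0<x_1<\dots<x_{K+1}=1$ and symmetric $2\times2$ matrices $0\preceq\pi_0\preceq\dots\preceq\pi_K$. Put $\omega_j=x_{j+1}-x_j$. Let $v_\alpha$, $\alpha\in\mathbb N^K$, be the weights of the Ruelle cascade with parameters $x_1,\dots,x_K$. Let $w_\alpha\in\mathbb R^2$ be centred Gaussian vectors with $\E w_\alpha w_{\alpha'}^T=b\pi_{\alpha\wedge\alpha'}$, where $\alpha\wedge\alpha'$ is the number of common initial coordinates. Define
\begin{gather*}
g(h)=\E\log\sum_\alpha v_\alpha\int e^{(w_\alpha+h)\cdot\sigma-\frac b2\sigma^T\pi_K\sigma}\,dP_D(\sigma),\\
\psi(\pi)=g(0),\qquad \chi=\nabla^2g(0),\qquad \cP(\pi)=\psi(\pi)+\frac b4\sum_j\omega_j|\pi_j|^2 .
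\end{gather*}
The Parisi formula with self-overlap correction \cite[Theorem 1.1]{HBC} states that
\begin{equation}\label{eq:parisi}
\lim_{N\to\infty}\frac1N\E\log\int e^{H(S)-\frac{bN}4|R(S,S)|^2}dP_D^{\otimes N}(S)=\inf_\pi\cP(\pi).
\end{equation}
It holds with any finite nonzero measure on the circle in place of $P_D$. Step paths suffice because $\cP$ is continuous in $L^1$. By \eqref{eq:pen}, $\inf\cP\le f$.

We recall how cascade averages are computed \cite[section 3]{PT}. Let $z_j$ be independent centred Gaussian vectors with covariances $b(\pi_j-\pi_{j-1})$, where $\pi_{-1}=0$, and let $h_j=z_0+\dots+z_j$. Put
\[
\Phi_K(h)=\log\int e^{h\cdot\sigma-\frac b2\sigma^T\pi_K\sigma}dP_D(\sigma),\qquad \Phi_{j-1}(h)=\frac1{x_j}\log\E e^{x_j\Phi_j(h+z_j)} .
\]
Then $g(h)=\E\Phi_0(z_0+h)$. Let $\bra\cdot\ket$ be the Gibbs average on pairs $(\alpha,\sigma)$ associated with $g(0)$. Under $\E\bra\cdot\ket$, the fields of one sample have density $\prod_{j\ge1}\exp\{x_j[\Phi_j(h_j)-\Phi_{j-1}(h_{j-1})]\}$ with respect to their Gaussian law, and the spin is drawn from the weight in $\Phi_K(h_K)$. Two samples have $\alpha\wedge\alpha'=j$ with probability $\omega_j$. They then share $z_0,\dots,z_j$ and are otherwise independent. For $N$ sites with independent fields the functions $\Phi_j$ add up, so the averaged law of one sample is a product over sites.

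Under the tilted law, $m_j=\nabla\Phi_j(h_j)$ is a martingale bounded by one. Its second moments $p_j=\E m_jm_j^T$ therefore form a path, with $\tr p_j\le1$. Gaussian integration by parts gives, for any path $\pi'$ with the same levels,
\begin{equation}\label{eq:grad}
\frac d{dt}\psi(\pi+t(\pi'-\pi))\Big|_{t=0^+}=-\frac b2\sum_j\omega_j\,p_j\cdot(\pi'_j-\pi_j).
\end{equation}
Also $\chi=\E\bra\sigma\sigma^T\ket-\sum_j\omega_jp_j$, and $\chi$ is positive semidefinite.

The next lemma uses the critical-point description of Parisi minimizers, cf.\ \cite{CMo}. Its bound on $\chi$ is a vector form of the stability condition \cite[Proposition 1]{WKC} at zero overlap.

\begin{lemma}\label{le:path}
For every $D\in\cD$ and $\epsilon>0$ there are a path $\pi$ and $\eta\in(0,\epsilon]$ such that
\[
\cP(\pi)\le f+\epsilon,\qquad \pi_j=p_j+\eta\,\Id,\qquad \|\chi\|\le b^{-1/2},\qquad \sum_j\omega_j|\pi_j|^2\ge r_0 .
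\]
\end{lemma}

\begin{proof}
Choose a path $\pi^\circ$ with $\cP(\pi^\circ)\le f+\epsilon/2$. Among paths with the same levels, let $\pi$ minimize $\cP(\pi)-\frac{b\eta}2\sum_j\omega_j\tr\pi_j$. A minimizer exists because $\psi$ is Lipschitz, by \eqref{eq:grad}. The derivative of the minimized function in the direction of the path $p+\eta\,\Id$ is $-\frac b2\sum_j\omega_j|\pi_j-p_j-\eta\,\Id|^2$. It cannot be negative, so $\pi_j=p_j+\eta\,\Id$. It follows that $\cP(\pi)\le\cP(\pi^\circ)+\frac{b\eta}2(1+2\eta)\le f+\epsilon$ for small $\eta$.

Let $e$ be a unit eigenvector of $\chi=\E\nabla^2\Phi_0(z_0)$ with eigenvalue $\lambda$. Integration by parts and the Cauchy--Schwarz inequality give
\[
\lambda b\,e^T\pi_0e=\E[(e\cdot m_0)(e\cdot z_0)]\le(e^Tp_0e)^{1/2}(b\,e^T\pi_0e)^{1/2}.
\]
Since $e^Tp_0e<e^T\pi_0e$, we get $\lambda\le b^{-1/2}$. Finally,
\[
\sum_j\omega_j\tr\pi_j\ge1-\tr\chi\ge1-2b^{-1/2}=1-T/T_c .
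\]
The last assertion follows from $|\pi_j|^2\ge(\tr\pi_j)^2/2$ and Jensen's inequality.
\end{proof}

\subsection{Two copies}

Large overlaps are controlled by the following estimate. Its proof combines Lata{\l}a's argument \cite[section 1.4]{Ta} with the log-convexity used in \cite{Ch,El}.

\begin{lemma}\label{le:two}
Let $\nu_\rho$ be the disorder-averaged law of independent samples $S,S'$ from two $\GOE(\Delta)$ systems whose couplings have correlation $\rho\in(0,1)$. With $\theta$ as in \eqref{eq:const}, for $0<u\le1$,
\[
\nu_\rho(|R(S,S')|\ge u)\le6\exp(-N\theta u^{2/\theta}/11).
\]
\end{lemma}

\begin{proof}
At $\rho=0$ gauge invariance allows us to write $NR=\sum_i\varepsilon_ia_i$. Here the $a_i$ are unit vectors in $\mathbb R^4$ and the $\varepsilon_i$ are independent random signs. With $G$ a standard Gaussian vector in $\mathbb R^4$, Gaussian linearization and Jensen's inequality give
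\[
\nu_0\big(e^{\frac38N|R|^2}\big)\le\E\exp\Big(\frac3{8N}\sum_i(G\cdot a_i)^2\Big)\le2 .
\]
Let $R_{kl}$ be the overlap of sample $k$ of the first system with sample $l$ of the second. For $\phi=e^{\lambda N|R_{11}|^2}$ with $\lambda\ge0$, integration by parts gives
\[
\frac d{d\rho}\nu_\rho(\phi)=\frac{bN}2\nu_\rho\big(\phi\,(|R_{11}|^2-|R_{12}|^2-|R_{21}|^2+|R_{22}|^2)\big)\le bN\,\nu_\rho(\phi|R_{11}|^2).
\]
The inequality holds because $R_{11}$ and $R_{22}$ are independent and identically distributed given the disorder, and $\phi$ increases with $|R_{11}|$. Hence $\nu_\rho(e^{(3/8-b\rho)N|R|^2})$ is nonincreasing as long as $b\rho\le3/8$. For $\rho\le\rho_0=1/(8+8b)$ we obtain $\nu_\rho(e^{N|R|^2/4})\le2$, and so $\nu_\rho(|R|^{2p})\le2(4p/N)^p$ for integers $p\ge1$.

The Gibbs average of $|R|^{2p}$ is the inner product of the tensors $\bra(SS^T/N)^{\otimes p}\ket$ of the two systems. Expanding in Hermite polynomials gives $\nu_\rho(|R|^{2p})=\sum_kd_k\rho^k$, with $d_k\ge0$ and $\sum_kd_k\le1$. If $\rho>\rho_0$, then $\rho=\rho_0^\theta$, and H\"older's inequality bounds this sum by $\nu_{\rho_0}(|R|^{2p})^\theta$. In both cases
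\[
\nu_\rho(|R|\ge u)\le2\big(4p/(Nu^{2/\theta})\big)^{\theta p}.
\]
Take $p=\lfloor Nu^{2/\theta}/(4e)\rfloor$. If this is zero the lemma is trivial.
\end{proof}

\subsection{Many copies}

Let $W''_1,W''_2,\dots$ be independent copies of $W''$, independent of $\cG$, with $W''_1=W''$. Put $H^l(S)=\frac\beta2(W'+W''_l)\cdot SS^T$. Let $D\in\cD$, and let $q$ be a positive semidefinite $2\times2$ matrix with $Q=\tr q\le1$. Denote by $\Omega$ the set of $(S^1,\dots,S^L)$ such that
\[
|R(S^l,S^l)-D|\le\delta\ \text{ for all }l,\qquad |R(S^l,S^{l'})-q|\le\delta\ \text{ for all }l\ne l',
\]
and put $Z_L(D,q,\delta)=\int_\Omega\prod_le^{H^l(S^l)}dS^l$.

\begin{proposition}\label{pr:many}
For even $L$ and $0<\delta\le Q_*/5$,
\[
\limsup_{N\to\infty}\frac1{LN}\E\log Z_L(D,q,\delta)\le f-\Lambda(Q)+\frac1L+bL\delta^2+\sqrt\delta .
\]
\end{proposition}

\begin{proof}
We may assume that $\Omega$ has positive measure.

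If $Q>Q_*$, then $|q|\ge Q/\sqrt2$, so $|R(S^l,S^{l'})|\ge Q_*/2$ on $\Omega$. Group the copies into $L/2$ pairs and keep only this constraint within each pair. Lemma \ref{le:two} and Jensen's inequality give the bound $f-c(b,\rho)$, which suffices.

Now let $Q\le Q_*$. Take $\pi$ from Lemma \ref{le:path} and put $\pi'_j=\pi_j+\rho q$.

\emph{Step 1: interpolation.} Give each copy $l$ its own cascade $v^l$, its own independent site fields $w^l_{i,\alpha}$ built from $\pi$, and its own Gaussian process $y^l_\alpha$ with covariance $\frac{bN}2|\pi'_{\alpha\wedge\alpha'}|^2$. Let $\xi_1,\dots,\xi_N$ be independent centred Gaussian vectors of covariance $b\rho q$, common to all copies. Define
\begin{align*}
G^l_t&=\sqrt t\,\big(H^l(S^l)+y^l_{\alpha^l}\big)+\sqrt{1-t}\,\sum_i(w^l_{i,\alpha^l}+\xi_i)\cdot S^l_i,\\
\varphi(t)&=\frac1{LN}\E\log\sum_{\alpha^1,\dots,\alpha^L}\int_\Omega\prod_lv^l_{\alpha^l}\,e^{G^l_t-\frac12\mathrm{Var}\,G^l_t}\,dP_D^{\otimes N}(S^l).
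\end{align*}
Consider two configurations $(S^l,\alpha^l)_l$ and $(\hat S^l,\hat\alpha^l)_l$, and write $R^{ll'}=R(S^l,\hat S^{l'})$. The $t$-derivative of the covariance of $\sum_lG^l_t$ between them is
\[
\frac{bN}2\sum_l|R^{ll}-\pi'_{\alpha^l\wedge\hat\alpha^l}|^2+\frac{b\rho N}2\sum_{l\ne l'}\big(|R^{ll'}-q|^2-|q|^2\big).
\]
By integration by parts, $2LN\varphi'$ is the average of this expression for coinciding configurations minus its average for independent ones. The subtracted variances remove the first sum from the former average. The terms $|q|^2$ cancel, and the squares in the latter average enter with a negative sign. Hence $\varphi'\le bL\delta^2/4$.

At $t=1$ each $y^l$ contributes $-\frac{bN}4\sum_j\omega_j|\pi'_j|^2$, see \cite[eq.\ (2.5)]{HBC}. At $t=0$, without the restriction to $\Omega$, each copy contributes $N\psi(\pi')$. Using \eqref{eq:pen} we obtain
\begin{equation}\label{eq:guerra}
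\frac1{LN}\E\log Z_L\le\cP(\pi')+\frac1{LN}\E\log\bra\one_\Omega\ket_0+bL\delta^2,
\end{equation}
where $\bra\cdot\ket_0$ is the unrestricted Gibbs average at $t=0$.

\emph{Step 2: the cost of shifting the path.} By \eqref{eq:grad}, the derivative of $\cP(\pi+tq)$ at $t=0$ is $b\eta Q/2$. Let $q_{kl}=(\sigma^k)^Tq\sigma^l$ for samples $\sigma^k$ of the one-site system, so that $|q_{kl}|\le Q$. Two integrations by parts give
\[
\frac{d^2}{dt^2}\psi(\pi+tq)=-\frac{b^2}2\,\E\bra q_{12}(q_{12}-2q_{13}-2q_{23}+3q_{34})\ket\le4b^2Q^2 .
\]
Consequently
\begin{equation}\label{eq:shift}
\cP(\pi')\le f+(1+b)\epsilon+(2b^2+b/4)Q^2 .
\end{equation}

\emph{Step 3: the cost of the constraint.} Let $\mathbb P_\xi$ be the measure $\bra\cdot\ket_0$ averaged over everything except the $\xi_i$. By section A.1, under $\mathbb P_\xi$ the spins $S^l_i$ are independent over $i$ and $l$. Their means are $\mathfrak m_i=\nabla\tilde g(\xi_i)$, where $\tilde g$ is defined like $g$ but with the extra factor $\exp(-\frac{b\rho}2\sigma^Tq\sigma)$.

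The function $\tilde g$ is even, and its Hessian is an averaged Gibbs covariance of $\sigma$. Tilting a measure by $e^U$ changes the variance of a variable in $[-1,1]$ by at most $2\sup|U|$. Therefore $\|\nabla^2\tilde g(h)\|\le\|\chi\|+2|h|+bQ$, and
\[
|\nabla\tilde g(h)|\le(b^{-1/2}+bQ)|h|+|h|^2 .
\]
Since $\E|\xi_i|^2=b\rho Q$, $\E|\xi_i|^4\le3b^2Q^2$ and $bQ\le1$, this yields
\begin{equation}\label{eq:resp}
(\E|\mathfrak m_i|^2)^{1/2}\le\sqrt{\rho Q}+3bQ .
\end{equation}
The common field thus produces, to leading order, an overlap of at most $\rho Q$, whereas $\Omega$ demands $Q$.

To quantify this, let $\bar S=L^{-1}\sum_lS^l$. On $\Omega$ we have $|\bar S|^2/N\ge Q-2\delta$. By Hoeffding's lemma, $Y_i=\sqrt L(\bar S_i-\mathfrak m_i)$ satisfies $\E_\xi e^{h\cdot Y_i}\le e^{|h|^2/2}$. Gaussian linearization then gives $\E_\xi e^{|Y_i|^2/4}\le2$. By Markov's inequality,
\[
\log\mathbb P_\xi(\Omega)\le N\log2-\frac{LN}4\Big(\sqrt Q-\sqrt{2\delta}-\frac{|\mathfrak m|}{\sqrt N}\Big)_+^2 .
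\]
We apply Jensen's inequality twice, to the logarithm and to the convex function $x\mapsto(a-\sqrt x)_+^2$. With \eqref{eq:resp} this gives
\begin{align*}
\frac1{LN}\E\log\bra\one_\Omega\ket_0&\le\frac1L-\frac14\big(\zeta\sqrt Q-3bQ-\sqrt{2\delta}\big)_+^2\\
&\le\frac1L-\frac3{16}\zeta^2Q+9b^2Q^2+\sqrt\delta .
\end{align*}
For $Q\le Q_*$ we have $(11b^2+b/4)Q^2\le\zeta^2Q/16$. Inserting these bounds and \eqref{eq:shift} into \eqref{eq:guerra}, and letting $\epsilon\to0$, completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{th:chaos}}

\begin{lemma}\label{le:ramsey}
For all $L$ and $\delta>0$ there is $L'$, independent of $N$, with the following property. Among any $L'$ configurations there are $L$ whose mutual overlaps all lie within $\delta$ of $R(\bar S,\bar S)$, for some convex combination $\bar S$ of the $L'$ configurations.
\end{lemma}

\begin{proof}
Cover the unit ball of $2\times2$ matrices by finitely many balls of radius $\eta$ centred in it. Colour each pair $l<l'$ by a ball containing $R(S^l,S^{l'})$. If $L'$ is large, Ramsey's theorem gives $2m\ge L$ configurations all of whose pairs have the same colour, with centre $q^\circ$ say. Let $\bar S$ and $\bar S'$ be the means of the first $m$ and of the last $m$. Then $|R(\bar S,\bar S')-q^\circ|\le\eta$. Expanding the square gives $|\bar S-\bar S'|^2/N\le6\eta+6/m$. The overlaps with $l<l'$ are thus within $2\eta+(6\eta+6/m)^{1/2}$ of the symmetric matrix $R(\bar S,\bar S)$, and so are their transposes. Take $\eta$ small and $m$ large.
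\end{proof}

\emph{Part (i).} Choose an even $L\ge1/\epsilon$. Then choose $\delta\le\min\{\epsilon,Q_*/10\}$ with $4bL\delta^2+\sqrt{2\delta}\le\epsilon$, and take $L'$ from Lemma \ref{le:ramsey}. Fix finite $\delta$-nets of $\cD$ and of the positive semidefinite matrices of trace at most one. For $D$ in the first net put
\[
\Sigma=\{S:\ S\cdot V\ge uN,\ |R(S,S)-D|\le\delta\},\qquad Z^l=\int_\Sigma e^{H^l(S)}dS .
\]
We may ignore the outcomes for which $\Sigma$ has measure zero.

Every convex combination $\bar S$ of elements of $\Sigma$ satisfies $\bar S\cdot V\ge uN$, and hence $\tr R(\bar S,\bar S)\ge u^2$. By Lemma \ref{le:ramsey}, every point of $\Sigma^{L'}$ has a set $\mathcal L$ of $L$ components that satisfy the constraints of $Z_L(D,q,2\delta)$, for some $q$ in the second net with $\tr q\ge u^2-2\delta$. Let $Z_{\mathcal L}(D,q,2\delta)$ be that partition function, built from the $H^l$ with $l\in\mathcal L$. Integration over $\Sigma^{L'}$ gives
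\[
\prod_{l\le L'}Z^l\le\sum_{\mathcal L,q}Z_{\mathcal L}(D,q,2\delta)\prod_{l\notin\mathcal L}Z^l,
\qquad\text{so}\qquad
\Big(\min_{l\le L'}Z^l\Big)^L\le\sum_{\mathcal L,q}Z_{\mathcal L}(D,q,2\delta).
\]
The last sum does not involve $V$, and its number of terms is independent of $N$. By Proposition \ref{pr:many} and concentration, it is w.o.p.\ at most $\exp\{LN[f-\Lambda(u^2)+O(\epsilon)]\}$.

Conditionally on $\cG$ the set $\Sigma$ is fixed, and the $\log Z^l$ are identically distributed and concentrated. Hence $\log Z^1\le\min_l\log Z^l+\epsilon N$ w.o.p. We sum over $D$ and divide by the full partition function, which is w.o.p.\ at least $e^{N(f-\epsilon)}$. Rescaling $\epsilon$ gives (i).

\emph{Part (ii).} Let $\epsilon<1$, write $c=c(b,\rho)$, and let $P$ be the spectral projection of $A$ onto the eigenvalues larger than $\epsilon$. Its rank is at most $a/\epsilon$, and $A\cdot SS^T\le c|PS|^2+\epsilon N$. If $P=0$ we are done. Otherwise choose $\cG$-measurable matrices $V$ with $PV=V$ and $|V|^2=N$, their number depending only on $a$ and $\epsilon$, such that for all $S$
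\[
\max_VS\cdot V/N\ge|PS|/\sqrt N-\epsilon .
\]
If $|PS|/\sqrt N\in[u+\epsilon,u+2\epsilon]$, then $S\cdot V\ge uN$ for one of these $V$. Let $u$ run over the multiples of $\epsilon$ in $[0,1]$. Part (i) and $\Lambda(u^2)\ge cu^2$ give, w.o.p.,
\[
\bra e^{c|PS|^2}\ket_W\le e^{c\epsilon^2N}+\sum_{u,V}e^{cN(u+2\epsilon)^2-cNu^2+\epsilon N}\le e^{O(\epsilon)N}.
\]
Rescaling $\epsilon$ gives (ii).\qed

\subsection{Proof of Lemma \ref{le:energy}}

Put $a=\beta^2v\le b$ and $R=R(S,S)$, and define $U(S)=\frac\beta2X\cdot SS^T-\frac{aN}2|R|^2$. The Gaussian part $H'$ of $H+sU$ is an XY Hamiltonian with parameter $b'=b+a(2s+s^2)$, and
\[
H+sU\le H'-\frac{b'N}4|R|^2+\frac{bN}4|R|^2+\frac{as^2N}4 .
\]
On the set $|R-D|\le\delta$, equation \eqref{eq:pen} gives $e^{bN|R|^2/4}dS\le e^{bN\delta^2/4}dP_D^{\otimes N}$. Apply \eqref{eq:parisi} with $b'$ in place of $b$ but with the same measure $P_D$. As trial path take $(b/b')\pi$, with $\pi$ from Lemma \ref{le:path}. This leaves $\psi$ unchanged, so the value of the functional is
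\[
\cP(\pi)-\frac b4\Big(1-\frac b{b'}\Big)\sum_j\omega_j|\pi_j|^2\le f+\epsilon-\frac{as}2(1-2s)\,r_0 .
\]
Here we used $b(1-b/b')\ge2asb/(b+2as)\ge2as(1-2s)$. We sum over a finite $\delta$-net of $\cD$, using concentration, and then let $\delta,\epsilon\to0$. Since $r_0\le1/2$,
\[
\limsup_{N\to\infty}\frac1N\E\log\bra e^{sU}\ket_W\le-\frac{as}2r_0+as^2 .
\]
The relative entropy of the Gibbs measure at $J$ with respect to that at $W$ is $N[\frac\beta2\cE-F(J)+F(W)]\le\frac{\beta N}2\cE$. The entropy inequality therefore gives
\[
s\bra U\ket_J\le\log\bra e^{sU}\ket_W+\tfrac{\beta N}2\cE .
\]
Since $\bra U\ket_J/N=\frac\beta2X\cdot C(J)-\frac a2\bar r$, taking expectations proves \eqref{eq:energy}.\qed

\subsection{Proof of Lemma \ref{le:crit}}

First let $b=4$. Describe $S$ and $S'$ by angles $\phi_j$ and $\phi'_j$, and put $y=N^{-1}\sum_je^{2i\phi_j}$ and $y_\pm=N^{-1}\sum_je^{i(\phi_j\pm\phi'_j)}$. Define $y'$ from $S'$ in the same way as $y$. Then
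\[
|R(S,S)|^2=\tfrac12(1+|y|^2),\qquad |R(S,S')|^2=\tfrac12(|y_+|^2+|y_-|^2),
\]
and consequently
\[
\E e^{H(S)}=e^{\frac N2(1+|y|^2)},\qquad \E e^{H(S)+H(S')}=e^{N(1+\frac12|y|^2+\frac12|y'|^2+|y_+|^2+|y_-|^2)} .
\]
Under $dS\,dS'$ the variables $y_+$ and $y_-$ are independent. Each of them, like $y$, is a mean of $N$ independent uniform unit vectors. The Cram\'er rate at modulus $x$ is $\mathcal I(x)=\sup_h[hx-\log I_0(h)]$. Since $I_0(h)<e^{h^2/4}$ for $h\ne0$, we have $\mathcal I(x)>x^2$ for $x>0$. By lower semicontinuity, $\kappa_0=\inf_{u\le x\le1}[\mathcal I(x)-x^2]>0$.

Let $Z_\le$ and $Z_>$ be the parts of the partition function with $|y|\le\delta$ and $|y|>\delta$. Let $Z_u$ be the partition function of pairs with $|y|,|y'|\le\delta$ and $|R(S,S')|\ge u$. The last condition forces $\max|y_\pm|\ge u$. Up to factors $e^{o(N)}$, Varadhan's lemma gives
\[
\E Z_\le=e^{N/2},\quad \E Z_>\le e^{N(1-\delta^2)/2},\quad \E Z_\le^2\le e^{N(1+\delta^2)},\quad \E Z_u\le e^{N(1+\delta^2-\kappa_0)} .
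\]
The Paley--Zygmund inequality and Gaussian concentration give $f\ge1/2-O(\delta)$ for every $\delta$, so $f\ge1/2$. Now take $\delta^2=\kappa_0/2$ and use
\[
\bra\one\{|R|\ge u\}\ket_W\le2Z_>e^{-NF(W)}+Z_ue^{-2NF(W)} .
\]
By Markov's inequality and concentration, the right side is w.o.p.\ at most $e^{-2\kappa N}$ for some $\kappa>0$.

Passing from $4$ to $b$ multiplies $H$ by $\sqrt b/2$. At $b=4$ we have $\sup|H|\le\frac\beta2N\|W\|\le3N$ w.o.p. Two-sample Gibbs probabilities therefore change by a factor at most $\exp(12N|\sqrt b/2-1|)$. This is less than $e^{\kappa N}$ when $b$ is close enough to $4$.\qed

\end{document}
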